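# TRANSFERRING UNCERTAINTY FROM QUASICONVEX OBJECTIVES TO CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epigraph reformulation moves the uncertainty of a convex objective into convex constraints, exactly and for every set of scenarios. Suzuki and Kuroiwa observed that it fails for quasiconvex objectives. We ask whether another reformulation, with finitely many auxiliary variables and a certain quasiconvex objective, can take its place. For a locally Lipschitz quasiconvex vector function whose argument and value undergo small uncertain shifts, we answer this near any compact convex set containing no local minimizer of a component: a reformulation exists if and only if no component has a Clarke stationary point in the set. We also count the variables needed in the worst case for bounded real-valued objectives that satisfy the subgradient inequality up to a factor $\rho$, with bounded subgradients. With one decision variable, the order lies between $\log\rho$ and $\log^3\rho$. With two or more, it is exactly $\rho^{2/3}$.

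2020 *Mathematics Subject Classification.* 90C17, 90C26, 90C29, 26B25.

*Key words and phrases.* Robust optimization, quasiconvex vector function, epigraph reformulation, Clarke stationary point.

## 1. Introduction

In robust convex optimization, one usually assumes that only the constraints are uncertain. Nothing is lost, since an uncertain objective $f(x,u)$ can be replaced by a new variable $t$ and the convex constraints $f(x,u)\le t$, see for example [9]. Robust quasiconvex optimization has a duality theory for a certain quasiconvex objective under uncertain convex constraints [18, 19], but it has no such reduction. Suzuki and Kuroiwa [18, Example 5.2] point out that for $h(x)=\min\{2x,0\}$, the function $h(x)-t$ is not even quasiconvex. They treat uncertain objectives separately, under a concavity assumption on the scenario.

Their example excludes one reformulation. It leaves open whether another one works, perhaps with many auxiliary variables and a nonlinear objective. The closest classical problem asks when an increasing transformation makes a quasiconvex function convex. It goes back to de Finetti and Fenchel, see [6, 7, 13]. A transformation common to all scenarios gives a reformulation with one auxiliary variable. Level-by-level convex representations, as in [1], are always available, but they are not jointly convex in the decision and the level. We know of no earlier study of reformulations in several variables that serve all scenarios at once.

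We call such a reformulation a *transfer*, and we ask when it exists and how large it must be. Our first result concerns $h(x+y)+z$, where $h$ is locally Lipschitz and quasiconvex and $(y,z)$ is a small uncertain shift. Near a compact convex set without local minimizers of the components, a transfer exists exactly when the set contains no Clarke stationary point of a component. In particular, no finite number of variables repairs the shifted version of the example in [18], or even $(x+y)^3+z$.

Our second result concerns real-valued objectives that are convex up to a tilt $\rho$. The number of auxiliary variables is polylogarithmic in $\rho$ on the line, and of order $\rho^{2/3}$ in every higher dimension. The new objective is allowed to depend on $x$, so a single scenario needs no auxiliary variable. The lower bounds are therefore caused by the uncertainty alone.

Section 2 contains definitions and quoted results. Section 3 constructs transfers, Section 4 proves the existence criterion, and Section 5 proves the lower bound in the plane. Section 6 gives examples and returns to surrogate duality.

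## 2. Preliminaries

Throughout, $A\subset\mathbb R^m$ is nonempty, compact and convex, $A_\varepsilon$ is its closed $\varepsilon$-neighborhood, and $\mathcal U$ is a nonempty set of scenarios. We order $\mathbb R^n$ by $\mathbb R^n_+$. A function into $\mathbb R^n$ is $\mathbb R^n_+$-quasiconvex exactly when its components are quasiconvex. The letters $C$ and $c$ denote positive constants, which are absolute unless they are chosen within a proof.

**Definition 2.1.** Let $f:A\times\mathcal U\to\mathbb R^n$ be bounded. A *transfer of $f$ with $k$ variables* consists of a closed convex set $D\subset A\times\mathbb R^k$, a continuous $\mathbb R^n_+$-quasiconvex function $\Phi:D\to\mathbb R^n$, and closed convex sets $G_u\subset D$, $u\in\mathcal U$, such that
$$f(x,\mathcal W)\subset z-\mathbb R^n_+\iff \exists t:\ (x,t)\in\bigcap_{u\in\mathcal W}G_u,\ \ \Phi(x,t)\le z$$
for all $x\in A$, $z\in\mathbb R^n$ and nonempty $\mathcal W\subset\mathcal U$.

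The epigraph reformulation is the case $\Phi(x,t)=t$. As in that case, adding or removing a scenario only adds or removes its constraint. If we asked for exactness only when $\mathcal W=\mathcal U$, the worst-case objective itself could serve as $\Phi$, and nothing would have been moved.

A transfer can be restricted to a compact convex subset of $A$ and to a subset of $\mathcal U$. A transfer of $f$ gives one of $f_i$, with objective $\Phi_i$. Conversely, transfers of the components in separate auxiliary variables combine to a transfer of $f$.

For $\rho\ge1$, put $\psi_\rho(a)=\min\{a,a/\rho\}$. Then $\psi_\rho(a)\le b$ if and only if $a\le\max\{b,\rho b\}$.

**Definition 2.2.** A bounded function $f:A\times\mathcal U\to\mathbb R$ is *$\rho$-tilted* if there is $M$ such that each $(\xi,u)\in A\times\mathcal U$ admits $p\in\mathbb R^m$ with $|p|\le M$ and
$$f(x,u)\ge f(\xi,u)+\psi_\rho(\langle p,x-\xi\rangle)\qquad(x\in A).$$
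We denote by $k_m(\rho)$ the least $k$ such that every $\rho$-tilted function, for every $A\subset\mathbb R^m$ and every $\mathcal U$, has a transfer with $k$ variables.

This is a nonsmooth form of the tilted convexity of Martínez-Rubio [14]. It makes each $f(\cdot,u)$ Lipschitz and quasiconvex, and convex when $\rho=1$. Since $\psi_\rho$ is superadditive, the functions $s+\psi_\rho(\ell(x))$ form a $\rho$-tilted objective when $s$ and the affine function $\ell$ range over bounded sets.

A point $x_0$ is *stationary* for a locally Lipschitz function $h$ in the sense of Clarke [5] if, for every direction $e$,
$$h^\circ(x_0;e):=\limsup_{x\to x_0,\ \tau\downarrow0}\frac{h(x+\tau e)-h(x)}{\tau}\ge0.$$
For a $C^1$ function this means $\nabla h(x_0)=0$.

A *kernel of rank at most $d$* is a function $S(s,r)=\langle v(s),v'(r)\rangle$, where $v$ and $v'$ are bounded maps into $\mathbb R^d$. We use two known results.

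**Theorem 2.3** ([17]). *If $(X_1,\dots,X_J)$ is a centered Gaussian vector and $a_j>0$, then $\mathbb P(|X_j|\le a_j\text{ for all }j)\ge\prod_j\mathbb P(|X_j|\le a_j)$.*

**Theorem 2.4** ([10]). *Given $J\ge2$ vectors in a Euclidean space and $\varepsilon\in(0,1)$, there is a linear map $L$ into $\mathbb R^d$, $d\le C\varepsilon^{-2}\log J$, such that $|\langle Lv,Lv'\rangle-\langle v,v'\rangle|\le\varepsilon|v||v'|$ for any two of them.*

## 3. Transfers of tilted objectives

In this section, $f$ is $\rho$-tilted with constant $M$. After rescaling, its values lie in $[0,1]$. Both constructions use the following lemma. Its objective is a supremum of truncated affine functions, a form familiar from lower subdifferentiability [15].

**Lemma 3.1.** *Let $\gamma:A\times[0,1]\to\mathbb R^k$. Suppose that there are affine functions $\ell_{\xi,s,p}$ on $\mathbb R^k$, for $\xi\in A$, $s\in[0,1]$ and $|p|\le M$, which have a common Lipschitz constant and satisfy*

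(i) *$\ell_{\xi,s,p}(\gamma(x,r))\le(r-s)/2$ if $r\le s$,*

(ii) *$\ell_{\xi,s,p}(\gamma(x,r))\ge\langle p,x-\xi\rangle$ if $\psi_\rho(\langle p,x-\xi\rangle)\le r-s$.*

*Then $f$ has a transfer with $k$ variables.*

*Proof.* Let $D=A\times\mathbb R^k$ and
$$\Phi(t)=\sup_{\xi,s,p}\big(s+\min\{0,2\ell_{\xi,s,p}(t)\}\big),\qquad G_u=\operatorname{cl}\operatorname{conv}\{(x,\gamma(x,r))\mid f(x,u)\le r\le1\}.$$
The function $\Phi$ is finite, Lipschitz and quasiconvex. By (i), $\Phi(\gamma(x,r))\le r$. So $t=\gamma(x,\min\{z,1\})$ gives the forward implication in Definition 2.1.

Let $(\xi,t)$ be a convex combination of points $(x_j,\gamma(x_j,r_j))$ with $f(x_j,u)\le r_j$. Put $s=f(\xi,u)$, and take $p$ from Definition 2.2. Then (ii) applies to each of these points, and averaging gives $\ell_{\xi,s,p}(t)\ge0$. Hence $\Phi(t)\ge f(\xi,u)$. By continuity this holds on all of $G_u$, which gives the reverse implication. □

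The first construction uses a quasi-helix. Kahane [12] obtained the next estimate with $d^{-1}$ in place of $d^{-3/2}$. His estimate would suffice for Section 4, but not to match the lower bound in Section 5. The use of Theorem 2.3 follows Gluskin [8].

**Lemma 3.2.** *For each $d\ge1$ there is $W:[0,1]\to\mathbb R^{2d+1}$ such that*
$$\big|\,|W(r)-W(s)|^2-|r-s|\,\big|\le Cd^{-3/2}|r-s|.$$

*Proof.* Given finitely many unit vectors $v_j\in\mathbb R^{2d}$, there is a unit vector $e$ with
$$\langle e,v_j\rangle=0\ \ (j\le d),\qquad|\langle e,v_j\rangle|\le4\sqrt j/d\ \ (j>d).\tag{3.1}$$
Indeed, let $X$ be standard Gaussian in a $d$-dimensional subspace orthogonal to $v_1,\dots,v_d$. By Theorem 2.3, the inequalities $|\langle X,v_j\rangle|\le2\sqrt{j/d}$, $j>d$, hold together with probability at least $\prod_{j>d}(1-e^{-2j/d})\ge e^{-0.14d}$. Chernoff's bound gives $\mathbb P(|X|^2\le d/4)\le e^{-0.3d}$. So some value of $X/|X|$ satisfies (3.1).

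Choose unit vectors $e_J\in\mathbb R^{2d}$ for the dyadic intervals $J\subset[0,1]$, in order of decreasing length. For $I$ earlier than $J$, let
$$R(I,J)=(|I|/|J|)^{1/4}\big(1+\operatorname{dist}(I,J)/|I|\big).$$
For fixed $J$, at most $\sum_{g\ge0}3R2^{-g/4}\le19R$ intervals have $R(I,J)\le R$. List the earlier vectors by increasing $R(I,J)$, and choose $e_J$ by (3.1). Then $|\langle e_I,e_J\rangle|\le C\sqrt{R(I,J)}/d$, and the product vanishes if $R(I,J)\le d/19$.

Let $h_I$ be the $L^2$-normalized Haar functions, and put $W(r)=\big(r,\sum_I e_I\int_0^rh_I\big)$. Fix $\delta=r-s>0$, and let $c_I=\int_s^rh_I$. By Parseval's identity, the error to be estimated is $\sum_{I\ne J}c_Ic_J\langle e_I,e_J\rangle$. Only intervals with $s$ or $r$ in their interior contribute, and $|c_I|\le\min\{|I|^{1/2},\delta|I|^{-1/2}\}$. Write $|I|=y$ and $|J|=2^{-g}y$, with $g\ge0$.

If $y\le\delta$, then $R(I,J)\le2^{1+g/4}\delta/y$. The term is at most $C2^{-3g/8}\sqrt{\delta y}/d$ in absolute value, and it vanishes unless $y\le C2^{g/4}\delta/d$. Summing over $y$ gives $C2^{-g/4}\delta d^{-3/2}$, which is summable in $g$.

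If $y>\delta$, the term vanishes unless $2^{g/4}\ge cd$, and $|c_Ic_J|\le\delta2^{-g/2}\min\{1,2^g\delta/y\}$. Summing over $y$ gives $C(g+1)2^{-g/2}\delta\le C2^{-3g/8}\delta$. Summing over these $g$ gives $C\delta d^{-3/2}$. □

**Theorem 3.3.** *For all $m$ and $\rho\ge1$, $k_m(\rho)\le C\rho^{2/3}$.*

*Proof.* Let $\varepsilon=1/(3\rho)$. A multiple of the map in Lemma 3.2, with $d\le C\rho^{2/3}$, satisfies
$$(1-2\varepsilon)|r-s|\le|W(r)-W(s)|^2\le(1-\varepsilon)|r-s|.$$
Put $\gamma(x,r)=(W(r),r+|W(r)|^2)$. The quantity $(r-s+|W(r)-W(s)|^2)/(2\varepsilon)$ is an affine function of $\gamma(x,r)$ whose coefficients are bounded in $s$. It lies in $[r-s,(r-s)/2]$ if $r\le s$, and it is at least $\rho(r-s)$ if $r\ge s$. So Lemma 3.1 applies. □

On the line, we gain much more by letting $\gamma$ depend on $x$. The next lemma reuses coordinates across scales, as Assouad does in [3]. The terms subtracted in its proof are paraproducts in the spirit of [4].

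**Lemma 3.4.** *Let $S$ be a kernel on $\mathbb R^2$ of rank at most $d$, with modulus of continuity $\omega$ in each variable. Let $0<\mu\le1/2$ and $\Lambda>1$. Then some kernel $\tilde S$ of rank at most $d+2$ satisfies*
$$\Big|\tilde S(s,r)-\sum_{j\ge0}\mu^{2j}S(\Lambda^js,\Lambda^jr)\Big|\le4\mu\sum_{j\ge0}\mu^{2j}\omega(\Lambda^j|r-s|).$$

*Proof.* Put
$$\tilde S(s,r)=\sum_{i,j\ge0}\mu^{i+j}S(\Lambda^is,\Lambda^jr)-\sum_{i<j}\mu^{i+j}S(\Lambda^ir,\Lambda^jr)-\sum_{i>j}\mu^{i+j}S(\Lambda^is,\Lambda^js).$$
The three sums have ranks at most $d$, $1$ and $1$. A pair $i\ne j$ contributes at most $\mu^{i+j}\omega(\Lambda^{\min\{i,j\}}|r-s|)$ in absolute value. Summing over the larger index gives the estimate. □

**Lemma 3.5.** *Write $b=r-s$ for $s,r\in[0,1]$.*

(i) *Let $\Lambda\ge200^4$ be an integer, and define $\beta$ by $\Lambda^\beta=200^2$. There is a kernel $\Theta$ of rank at most $C\log^3\Lambda$ which has the sign of $b$ and satisfies $|b|^\beta\le|\Theta(s,r)|\le C|b|^\beta$.*

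(ii) *Let $\eta>0$ and $\nu\in[1/4,1/2]$. There is a kernel $N$, of rank bounded in terms of $\eta$ alone, such that $N(s,r)\ge b^\nu$ for $b\ge0$ and $|N(s,r)|\le\eta|b|^\nu$ for $b\le0$.*

*Proof.* (i) We begin with the usual random projection bound for the approximate rank of the greater-than matrix, see [2]. The sum $T(b)=\sum_{l=1}^\Lambda l^{-1}\sin lb$ satisfies $|T|\le2$. For $0\le b\le1$,
$$T(b)=\int_0^b\frac{\sin(\Lambda+\frac12)y}{2\sin(y/2)}\,dy-\frac b2\ge\int_0^{(\Lambda+1/2)b}\frac{\sin y}{y}\,dy-0.55\,b\ge\tfrac13\min\{1,\Lambda b\}.$$
Here we used $\int_0^a y^{-1}\sin y\,dy\ge0.9\min\{1,a\}$.

We can write $T(r-s)=\langle v(s),v'(r)\rangle$ with trigonometric polynomials $v,v'$ such that $|v|^2=|v'|^2\le1+\log\Lambda$. Apply Theorem 2.4 with $\varepsilon=c/\log\Lambda$ to their values on a grid of $7\Lambda$ equally spaced points of the circle, and antisymmetrize. This gives a kernel $S$ of rank at most $C\log^3\Lambda$. The difference $S(s,r)-T(r-s)$ has degree at most $\Lambda$ in each variable, vanishes on the diagonal, and is at most $1/48$ in absolute value on the grid. By Bernstein's inequality, it is bounded everywhere by $\frac1{12}\min\{1,\Lambda|b|\}$. Hence $|S|\le3$, we may take $\omega(y)=6\min\{1,\Lambda y\}$, and
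$$\operatorname{sgn}(b)S(s,r)\ge\tfrac14\min\{1,\Lambda|b|\}\qquad(s,r\in\mathbb R,\ |b|\le1).$$

Apply Lemma 3.4 with $\mu=1/200$. Then $\tilde S$ vanishes on the diagonal. For $0<|b|\le1$, let $B_j=\mu^{2j}\min\{1,\Lambda^{j+1}|b|\}$ and $B=\sum_jB_j$. Let $j_0$ be the largest index with $\Lambda^{j_0}|b|\le1$. Since $\sum_{j>j_0}B_j\le2\mu^2B$,
$$B/8\le(\tfrac14-7\mu^2-24\mu)B\le\operatorname{sgn}(b)\tilde S(s,r)\le7B.$$
Also $\mu^{2j_0}\le B\le C\mu^{2j_0}$, because $\mu^2\Lambda\ge2$, and $\mu^{2j_0+2}<|b|^\beta\le\mu^{2j_0}$. Take $\Theta=8\tilde S$.

(ii) Let $\chi\ge0$ be smooth, supported in $[1/4,2]$, and equal to $2$ on $[1/2,1]$. The sum $\sum_{j\ge0}2^{-j\nu}\chi(2^jb)$ vanishes for $b\le0$ and is at least $2b^\nu$ for $0<b\le1$. It suffices to approximate it within $\min\{1,\eta\}|b|^\nu$.

Given $\eta'>0$, periodize $\chi$ with a long period and approximate it in $C^1$. This gives a trigonometric polynomial $\chi_1$ with $|\chi_1(y)-\chi(y)|\le\eta'\min\{|y|,|y|^{1/8}\}$ on $\mathbb R$. Replacing $\chi$ by $\chi_1$ changes the sum by at most $C\eta'|b|^\nu$.

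Split the new sum into residue classes of $j$ modulo $L$. Apply Lemma 3.4 to each class, with $\Lambda=2^L$ and $\mu=2^{-L\nu/2}$. The total error is at most $C_12^{-L/8}|b|^\nu$, where $C_1$ depends only on $\chi_1$. Choose $\eta'$ small and then $L$ large. Neither choice depends on $\nu$. □

**Theorem 3.6.** *For $\rho\ge2$, $k_1(\rho)\le C\log^3\rho$.*

*Proof.* We may assume $A\subset[0,1]$. Take $\Theta$ with $\Lambda=\max\{\lceil\rho\rceil,200^4\}$, so that $\beta\le1/2$ and $\rho^\beta\le200^2$. Take $N$ with $\nu=(1-\beta)/2$ and a small absolute constant $\eta$. For $p\ge0$, put
$$K=\frac{r-s}2+\rho^\beta|p|^{1-\beta}N(\xi,x)^2\,\Theta(s,r).$$
For $p<0$, use $N(x,\xi)$ instead. Expanding the product writes $K$ as $\ell_{\xi,s,p}(\gamma(x,r))$, with bounded coefficients and at most $C\log^3\rho$ coordinates. Condition (i) of Lemma 3.1 follows from the sign of $\Theta$.

For (ii), let $a=p(x-\xi)$ and $b=r-s$, with $a\le\max\{b,\rho b\}$. If $a\le0\le b$, then $K\ge0\ge a$. If $0<a\le\rho b$, then $K\ge a^{1-\beta}(\rho b)^\beta\ge a$. If $a\le b<0$, then $K\ge a/2-C\eta^2|a|\ge a$ for small $\eta$. □

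## 4. Objectives with uncertain shifts

We now derive necessary conditions. The first lemma turns any transfer into a family of linear inequalities. A *box* is a product of nonempty bounded open intervals.

**Lemma 4.1.** *Let $f$ be real-valued and continuous in $x$, and suppose that it has a transfer with $k$ variables. Put $d=k+m+1$. Let $R^*\subset A\times\mathbb R$ be a box on which $\inf_uf(x,u)<r$. Then there are a box $R\subset R^*$ and a Borel map $q:R\to\mathbb R^d$ such that every box $R_0\subset R$ admits a constant $M_0$ with the following property.*

*Let $u\in\mathcal U$ and $s\in\mathbb R$ satisfy $f(x,u)<r\le s$ for all $(x,r)\in R_0$. Let $\ell$ be affine, with $\ell\le0$ on $\{x\in A\mid f(x,u)\le s\}$. Then there is $p\in\mathbb R^d$ with $|p|\le M_0\sup_A|\ell|$ such that, for $(x,r)\in R$,*
$$\langle p,q(x,r)\rangle\le0\ \text{ if }r\le s,\qquad\langle p,q(x,r)\rangle\ge\ell(x)\ \text{ if }f(x,u)<r.\tag{4.1}$$

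*Proof.* For $(x,r)\in R^*$, consider the set of $t$ such that $\Phi(x,t)\le r$ and $(x,t)\in G_u$ whenever $f(x,u)<r$. It is nonempty and convex, and its graph is relatively closed. So its element of least norm $t(x,r)$ is a Borel function. Put $q(x,r)=(1,x,t(x,r))$. Choose $R$ so that $V=\operatorname{span}q(R)$ has the least possible dimension. Then $q(R_0)$ contains a basis of $V$, which we fix.

Every finite subsystem of (4.1) is solvable. Otherwise, Farkas' lemma gives a point $(1,x,t)$ with $\ell(x)>0$ and with two representations. It is a convex combination of vectors $q(x',r)$ with $f(x',u)<r$, so $(x,t)\in G_u$. It is also a convex combination of vectors $q(x',r)$ with $r\le s$, so $\Phi(x,t)\le s$. Hence $f(x,u)\le s$ and $\ell(x)\le0$, a contradiction.

Solutions may be taken in $V$. On the fixed basis, (4.1) gives $|\langle p,q\rangle|\le\sup_A|\ell|$. This bounds $p$, and compactness yields a solution of the whole system. □

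**Proposition 4.2.** *Let $w>0$. Let $\Psi$ be a nonempty family of continuous nondecreasing functions on $[-w,w]$ that vanish at $0$ and satisfy*

(a) *$\inf_{a\ne0}\psi(a)/a>0$ for each $\psi\in\Psi$,*

(b) *$\sup_{\psi\in\Psi}\psi(-a)<0$ for each $a\in(0,w]$.*

*Suppose that the objective $s+\psi(x-\xi)$, with $x\in[0,w]$ and scenarios $(\psi,\xi,s)\in\Psi\times[0,w]^2$, has a transfer with $k$ variables. Then*
$$\limsup_{a\downarrow0}\ \inf_{\psi\in\Psi}\frac{\psi(a)}a>0.\tag{4.2}$$
*If $\Psi=\{\psi_\rho\}$, then $\rho\le108^{k+3}$.*

*Proof.* Apply Lemma 4.1 with $R^*=(0,w)^2$ and $d=k+2$. By (b), there are boxes $R_0,R_1\subset R$ such that $s+\psi(x-\xi)<r\le s$ for all $(x,r)\in R_0$, $(\xi,s)\in R_1$ and $\psi\in\Psi$. It suffices to place a thin box $R_1$ to the right of a thin box $R_0$ and slightly above it. For $P=(\xi,s)\in R_1$ and $\ell(x)=x-\xi$, we obtain vectors $p_{P,\psi}$ satisfying (4.1), all of norm at most some $M$.

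Fix $P$, and choose $\psi_1,\dots,\psi_l$ whose vectors form a basis of $\operatorname{span}\{p_{P,\psi}\mid\psi\in\Psi\}$. The coordinates of all $p_{P,\psi}$ in this basis are bounded. Apply (a) and (4.1) to $\psi_1,\dots,\psi_l$. We find an integer $N\ge1$ such that, for *every* $\psi\in\Psi$ and $(x,r)\in R$,
$$|\langle p_{P,\psi},q(x,r)\rangle|\le N(\xi-x)\quad\text{if }0\le N(s-r)<\xi-x.\tag{4.3}$$
By Baire's theorem, there is a set $E\subset R_1$, dense in some box, on which $q$ is bounded and one $N$ works. If $\Psi=\{\psi_\rho\}$, we can take $N=1$.

Let $L\ge4N$, and suppose that for each small $\delta>0$ some $\psi\in\Psi$ has $\psi(3\delta)\le3\delta/L$. We claim that
$$J:=\lfloor L/(4N)\rfloor\le(108N)^d.\tag{4.4}$$
Both conclusions follow. If (4.2) fails, then $L$ can be arbitrarily large. For $\psi_\rho$ with $\rho\ge4$, we can take $L=\rho$.

Fix $(x_0,r_0)$ in the box where $E$ is dense. For small $\delta$, let $Q_\delta=(x_0,x_0+\delta)\times(r_0,r_0+\delta/N)$. Let $B_\delta\subset\mathbb R^d$ be the convex hull of $\pm q(E\cap Q_\delta)$ and the ball $\{|v|\le\delta/M\}$. By density, there are points $P_i=(\xi_i,s_i)$ and $Z_i=(x_i,r_i)$ of $E$, $1\le i\le J$, such that
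$$\xi_i-x_0\in(3\delta,4\delta),\qquad x_i-x_0\in(5\delta,6\delta),$$
$$r_0+\delta/N<r_i<s_i<r_0+2\delta/N,\qquad s_i+3\delta/L<r_{i+1}\ \ (i<J).$$
Put $p_i=p_{P_i,\psi}$, with $\psi$ chosen for this $\delta$. By (4.3), $|\langle p_i,\cdot\rangle|\le4N\delta$ on $B_\delta$. By (4.1), $\langle p_i,q(Z_i)\rangle\le0$, while $\langle p_i,q(Z_j)\rangle\ge\delta$ for $j>i$.

The sets $q(Z_i)+(9N)^{-1}B_\delta$ are therefore disjoint. They lie in $2B_{6\delta}$, so
$$\operatorname{vol}B_{6\delta}\ge J(18N)^{-d}\operatorname{vol}B_\delta.$$
Each $B_\delta$ is bounded and contains a ball of radius $\delta/M$. Iterating along $\delta=6^{-j}\delta_0$ proves (4.4). □

We can now state the existence criterion.

**Theorem 4.3.** *Let $h:\mathbb R^m\to\mathbb R^n$ be locally Lipschitz and $\mathbb R^n_+$-quasiconvex. Consider these conditions:*

(i) *no component $h_i$ has a stationary point in $A$;*

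(ii) *for some $\varepsilon>0$, the objective $h(x+y)+z$, with $x\in A_\varepsilon$ and scenarios $|y|,|z|\le\varepsilon$, has a transfer with finitely many variables;*

(iii) *for each $i$, every stationary point of $h_i$ in $A$ is a local minimizer of $h_i$ on $\mathbb R^m$.*

*Then* (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). *In particular,* (i) *and* (ii) *are equivalent if $A$ contains no local minimizer of a component.*

*Proof.* By the remarks after Definition 2.1, we may assume $n=1$.

Assume (i). By compactness, there are $\varepsilon,c>0$ such that every $x\in A_{2\varepsilon}$ has a unit vector $e$ with $h(x+\tau e)\le h(x)-c\tau$ for $0\le\tau\le\varepsilon$. Let $L$ be a Lipschitz constant of $h$ on $A_{3\varepsilon}$. Fix $\xi\in A_{2\varepsilon}$. The set $S=\{h<h(\xi)\}$ is nonempty, open and convex, so some unit vector $p$ satisfies $\langle p,\cdot-\xi\rangle<0$ on $S$.

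Let $x\in A_{2\varepsilon}$ and $b=h(x)-h(\xi)$. If $b<0$, then $S$ contains the open ball about $x$ of radius $\min\{\varepsilon,|b|/L\}$. If $0\le b<c\varepsilon$, then $\operatorname{dist}(x,S)\le b/c$. Both $b$ and $|x-\xi|$ are bounded. Hence there are constants $0<c_1\le C_1$, independent of $x$ and $\xi$, with
$$\langle p,x-\xi\rangle\le\max\{c_1b,C_1b\}.$$
So the objective in (ii) is $(C_1/c_1)$-tilted, and Theorem 3.3 gives (ii).

Assume (ii), and take a point of $A$ that is not a local minimizer. We may suppose that it is $0$. Choose a unit vector $e$ and a small $\alpha>0$ with $h(-\alpha e)<h(0)$, and put $h_y(\tau)=h(y+\tau e)$. By continuity, there are $\bar\tau\in(-\alpha,0)$, $w\in(0,|\bar\tau|/3)$ and a small closed ball $Y$ about $0$ such that
$$h_y(-\alpha)<h_y(\bar\tau),\qquad h_y(\bar\tau+w)<h_y(-2w)\qquad(y\in Y).$$
The first inequality and quasiconvexity make $h_y$ nondecreasing on $[\bar\tau,\infty)$.

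For $\tau\in[\bar\tau+w,2w]$, call $\psi(a)=h_y(\tau+a)-h_y(\tau)$, $|a|\le w$, the *profile* at $(y,\tau)$. On the segment $[0,w]e$, the function $s+\psi(\cdot-\xi)$ is given by the scenario $(y+(\tau-\xi)e,\ s-h_y(\tau))$. This scenario is admissible when $\alpha$ and $Y$ are small. So Proposition 4.2 applies to every family of profiles that satisfies (a) and (b).

Call $\tau$ *regular* for $y$ if its profile satisfies (a). Every open subinterval of $[\bar\tau+w,2w]$ on which $h_y$ is not constant contains a regular point. Indeed, the generalized inverse of $h_y$ has a finite derivative at almost every level, and its value at such a level is regular.

We show that each $h_y$ is strictly increasing on $[-2w,2w]$. Otherwise $h_y$ is constant on a subinterval. Let $\tau^*$ be the left end of the maximal interval of constancy containing it. Then $\tau^*>\bar\tau+w$, and there are regular points $\tau_j\uparrow\tau^*$. Their profiles satisfy (b), since each is negative at $-a$ and so is their limit. But their infimum at every small $a>0$ is zero, contrary to (4.2).

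Now let $\Psi$ consist of the profiles at all regular $\tau\in[-w,w]$, for all $y\in Y$. Strict monotonicity and compactness give (b). By (4.2), there are $c>0$ and $a_j\downarrow0$ such that
$$h_y(\tau+a_j)-h_y(\tau)\ge ca_j$$
for all these $(y,\tau)$. Regular points are dense, so this holds for all $\tau\in[-w,w]$. Adding consecutive increments and letting $j\to\infty$ gives $h(y-\tau e)\le h(y)-c\tau$ for $y\in Y$ and $0\le\tau\le w$. Thus $h^\circ(0;-e)<0$, and $0$ is not stationary. □

## 5. The number of auxiliary variables

On the line, the saving came from the factor $N(\xi,x)^2$, which is small on one side of $\xi$ and large on the other. In the plane, a finite-dimensional family of functions cannot behave in this way across all lines. The reason is the next lemma. Its differencing argument is the one used for the Darmois–Skitovich theorem, see [11].

**Lemma 5.1.** *Let $c_1<\dots<c_L$ be rational, $\lambda\in(\mathbb R\setminus\{0\})^L$ and $Y\in\mathbb N$. There are $\varepsilon>0$ and a finite set $\Pi\subset\mathbb Q^2$ containing $(0,0)$ with the following property. Suppose that $g_1,\dots,g_L:\mathbb R\to(-\infty,0]$ satisfy*

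(i) *$g_l(y)\ge y-2Y$ for all $l$ and $y\le-Y$,*

(ii) *for each $(\alpha,\beta)\in\Pi$, there is $\lambda'$ with $|\lambda'-\lambda|<\varepsilon$ and $\sum_l\lambda'_lg_l(\alpha+\beta c_l)=0$.*

*Then $|g_1(y)-g_1(0)|\le1$ for all integers $y$ with $|y|\le Y$.*

*Proof.* Otherwise there is a sequence of counterexamples, with $\varepsilon\to0$ and with $\Pi$ increasing to $\mathbb Q^2$. We claim that $g_l(y)$ stays bounded along this sequence for each $l$ and each $y\in\mathbb Q$. Use downward induction on $l$. Take a large rational $\beta$, and put $\alpha=y-\beta c_l$. In (ii), the terms of smaller index are bounded by (i), and those of larger index are bounded by induction. Since $\lambda_l\ne0$, the claim follows.

A subsequence converges pointwise on $\mathbb Q$, and the limits satisfy $\sum_l\lambda_lg_l(\alpha+\beta c_l)=0$ on $\mathbb Q^2$. For $l\ne1$, shifting $(\alpha,\beta)$ by $(-c_l,1)/(c_1-c_l)$ fixes the argument of $g_l$ and adds $1$ to that of $g_1$. Taking these $L-1$ differences shows that $g_1$ is a polynomial on $\mathbb Z$. It is nonpositive and satisfies (i), so it is constant. This contradicts the choice of the sequence. □

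**Theorem 5.2.** *For $\rho\ge2$ and $m\ge2$,*
$$\tfrac15\log\rho-3\le k_1(\rho)\le C\log^3\rho,\qquad\tfrac1{52}\rho^{2/3}-3\le k_m(\rho)\le C\rho^{2/3}.$$

*Proof.* The upper bounds are Theorems 3.6 and 3.3. The first lower bound follows from Proposition 4.2. For the second, it suffices to treat $m=2$ and $\eta:=6\rho^{-2/3}\le1/2$. Suppose that
$$f(x,(\alpha,\beta,s))=s+\psi_\rho(x_2-\alpha-\beta x_1),\qquad x\in[0,1]^2,\quad|\alpha|,|\beta|,|s|\le2,$$
has a transfer with $k$ variables, and put $d=k+3$.

*Step 1: a nearly constant linear relation.* Apply Lemma 4.1 with $R^*=(0,1)^3$, and let $I$ be the first side of $R$. Choose a box $R_0\subset R$ and a nonempty open set $\Omega$ of scenarios such that, for $u=(\alpha,\beta,s)\in\Omega$,
$$f(x,u)<r\le s\ \text{ on }R_0,\qquad(x_1,\alpha+\beta x_1,s)\in R\ \text{ for }x_1\in I.$$
Nearly horizontal lines above $R_0$, at levels slightly higher than those of $R_0$, have these properties.

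Choose $d+1$ distinct rationals $c_l\in I$. For each $u\in\Omega$, the vectors $q_l(u)=q(c_l,\alpha+\beta c_l,s)$ are linearly dependent. Keep a minimal subfamily $c_1<\dots<c_L$ whose vectors are dependent on a set of positive measure. Almost everywhere on that set, there is a unique relation $\sum_l\lambda_l(u)q_l(u)=0$ with $\lambda_1(u)=1$. Its coefficients are measurable and nonzero.

Choose $\lambda\in(\mathbb R\setminus\{0\})^L$ in the essential range of $\lambda(\cdot)$, and an integer $Y\ge3+\rho\eta/3$. Take $\varepsilon$ and $\Pi$ from Lemma 5.1. There is a set $E\subset\Omega$ of positive measure on which $|\lambda(u)-\lambda|<\varepsilon$ and $q_1$ is bounded. Let $u_0=(\alpha_0,\beta_0,r_0)\in E$ be a density point. We call $H(x)=x_2-\alpha_0-\beta_0x_1$ the *height* of $x$.

*Step 2: a nearly triangular system.* Put $\delta_j=(1-\eta)^j$. All indices below are at least some large $j_0$. Apply Lemma 4.1 to the scenario $(\alpha_0+2\delta_i,\beta_0,r_0+\delta_i)$, with $s=r_0+\delta_i$ and $\ell=H-2\delta_i$. This gives a bounded sequence $p_i$.

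Since $u_0$ is a density point and $\Pi$ is finite, there are
$$\alpha_j=(2+\rho\eta/3+o(1))\delta_j,\qquad\beta_j=o(\delta_j),\qquad r_j=r_0+(1+\eta/2+o(1))\delta_j$$
such that
$$(\alpha_0+\alpha_j+\delta_j\alpha,\ \beta_0+\beta_j+\delta_j\beta,\ r_j)\in E\qquad((\alpha,\beta)\in\Pi).\tag{5.1}$$
Let $x^{jl}(y)$ be the point with first coordinate $c_l$ and height $H_{jl}+\delta_jy$, where $H_{jl}=\alpha_j+\beta_jc_l\in[0,Y\delta_j]$. The vectors $v_j=q(x^{j1}(0),r_j)$ are bounded. We claim that
$$\langle p_j,v_j\rangle\ge\rho\eta\delta_j/4,\qquad|\langle p_i,v_j\rangle|\le3\delta_i\quad(i<j).\tag{5.2}$$
At $x^{j1}(0)$, the $j$th scenario has the value $r_0+(1+\eta/3+o(1))\delta_j<r_j$. So (4.1) gives the first inequality.

Let $i<j$. Then $r_0<r_j\le r_0+\delta_i$. For $(x,r_j)\in R$, (4.1) gives $\langle p_i,q(x,r_j)\rangle\le0$, and also
$$\langle p_i,q(x,r_j)\rangle\ge H(x)-2\delta_i\qquad\text{if }H(x)\le\delta_i.\tag{5.3}$$
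This proves the claim when $H_{j1}\le\delta_i$.

Otherwise $\delta_i\le Y\delta_j$. Put $g_l(y)=\delta_j^{-1}\langle p_i,q(x^{jl}(y),r_j)\rangle$, with $g_l(y)=0$ when the point lies outside $R$. By (5.3) and (5.1), these functions satisfy the hypotheses of Lemma 5.1. Let $y$ be the largest integer with $H_{j1}+\delta_jy\le\delta_i$. Then $|y|\le Y$, and this height is nonnegative. By (5.3), $\delta_jg_1(y)\ge-2\delta_i$. Lemma 5.1 now gives
$$0\ge\langle p_i,v_j\rangle=\delta_jg_1(0)\ge-2\delta_i-\delta_j\ge-3\delta_i.$$

*Step 3: counting dimensions.* We use the determinant argument that bounds the eluder dimension of linear functions [16]. Let $|p_i|\le M$ for all $i$. For a large $J$, put
$$\Gamma_i=M^{-2}\delta_J^3\,\mathrm{Id}+\sum_{i<j\le J}\delta_jv_jv_j^{\mathsf T}\qquad(j_0\le i\le J).$$
By (5.2), $p_i^{\mathsf T}\Gamma_ip_i\le10\delta_i^3/\eta$. For $i>j_0$, the Cauchy–Schwarz inequality gives
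$$\frac{\det\Gamma_{i-1}}{\det\Gamma_i}=1+\delta_iv_i^{\mathsf T}\Gamma_i^{-1}v_i\ge1+\frac{\delta_i\langle p_i,v_i\rangle^2}{p_i^{\mathsf T}\Gamma_ip_i}\ge1+\frac{\rho^2\eta^3}{160}\ge2.$$
Hence $\det\Gamma_{j_0}\ge2^{J-j_0}M^{-2d}(1-\eta)^{3dJ}$. The left side is bounded as $J\to\infty$, so $2(1-\eta)^{3d}\le1$. Therefore $d\ge(\log2)/(6\eta)\ge\rho^{2/3}/52$. □

## 6. Discussion

We first return to the example that prompted the question.

**Example 6.1.** Let $h(x)=\min\{2x,0\}$, as in [18, Example 5.2], or let $h(x)=x^3$. In both cases $0$ is stationary and is not a local minimizer. By Theorem 4.3, the objective $h(x+y)+z$, $|x|,|y|,|z|\le\varepsilon$, has no transfer for any $\varepsilon>0$. On the other hand, $h(x)=x^3+\delta x$ has no stationary point when $\delta>0$, so its small shifts do have a transfer.

The next example shows that neither implication in Theorem 4.3 can be reversed in general.

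**Example 6.2.** Let $A=\{0\}\subset\mathbb R$. The function $x^2$ satisfies (ii) but not (i). Now let $h$ be even and continuous. For $j\ge1$, let it have slope $1$ on the left half of $[2^{-j},2^{1-j}]$ and slope $1/j$ on the right half, and let it have slope $1$ on $[1,\infty)$. Its only stationary point is its minimizer $0$, so (iii) holds. Every neighborhood of $0$ contains a kink of the form $\psi_j$ for all large $j$. A transfer with $k$ variables would give $j\le108^{k+3}$ for all these $j$, by Proposition 4.2. So (ii) fails.

Finally, we relate transfers to surrogate duality. Let $\mathcal U$ be compact and $f$ continuous. Let $\hat f(x)$ be the componentwise maximum of $f(x,\mathcal U)$, and let $F\subset A$ be the robust feasible set of [18]. Given a transfer, consider the problem
$$\begin{array}{ll}\text{minimize}&\Phi(x,t),\\ \text{subject to}&x\in F,\quad\operatorname{dist}((x,t),G_u)\le0\quad(u\in\mathcal U).\end{array}$$
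Every feasible pair satisfies $\Phi(x,t)\ge\hat f(x)$, and each $x_0\in F$ has a feasible $t_0$ with equality. So $x_0$ solves the robust counterpart in the sense of [18, Definition 4.1] exactly when $(x_0,t_0)$ is weakly optimal here.

For the transfers of Section 3, $\Phi$ is continuous on the whole space. Thus [18, Theorem 3.7] applies without any concavity in $u$, provided that the robust characteristic cone of the enlarged system is closed and convex. We do not claim that this condition is inherited from the original constraints.

## 7. Conclusion

We have studied when the uncertainty of a quasiconvex objective can be moved into convex constraints, exactly for every set of scenarios. For small shifts of a locally Lipschitz objective, and away from local minimizers, Clarke stationary points are the only obstruction. For $\rho$-tilted objectives, the worst-case number of auxiliary variables has order $\rho^{2/3}$ in every dimension $m\ge2$. On the line its order lies between $\log\rho$ and $\log^3\rho$, and the exact order remains open.
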